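# ON THE ATTUNEMENT OF RANDOM VECTORS TO INTEGER MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hornick, Preparata, and Tiwari defined the *attunement number* $a(A,b,\varepsilon)$ as the number of Newton iterations that bring the relative residual of $Ax=b$ down to $\varepsilon$. They bounded it under a hypothesis relating $b$ to the singular vectors of $A$. We determine what can be guaranteed without that hypothesis, in exact arithmetic, when $b$ is random and $A$ is a nonsingular $n\times n$ integer matrix with entries bounded by $\gamma$. If $\varepsilon$ is bounded away from 1 and $\varepsilon^2n\to\infty$, then every such $A$ satisfies
$$a(A,b,\varepsilon)\le(1+o(1))\left[\varepsilon^{-2}\log_2(n\gamma^2)+\log_2n\right]$$
with high probability, and we construct matrices that attain this bound. The construction characterizes the limiting distributions, on a logarithmic scale, of the singular values of bounded integer matrices. We also find, for every $k$, the asymptotic exponent of the least possible $k$th smallest singular value; the case $k=\gamma=1$ is a theorem of Alon and Vũ. For fixed $\gamma$, we characterize all limiting convergence curves of the iteration.

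**Key words:** anti-Hadamard matrices; attunement number; integer matrices; inverse singular value problem; lower bounds; Newton's method

## 1. Introduction

Newton's iteration for the inverse of a matrix,
$$Y_0=\alpha A^T,\qquad Y_{l+1}=2Y_l-Y_lAY_l, \tag{1}$$
goes back to Schulz [Sc33], and its starting value to Ben-Israel and Cohen [BC66]. Bojańczyk [B84] and Pan and Reif [PR85] turned it into a fast parallel solver for well-conditioned systems. Hornick, Preparata, and Tiwari [HPT87] asked only that $Y_lb$ have relative residual at most $\varepsilon$, and called the least such $l$ the attunement number. They proved that it is $O(\log n+\log\log(1/\varepsilon))$, whatever the condition number, if $b$ lies close enough to the left singular vectors with singular values within a polynomial factor of the largest.

How much of this survives when $b$ is merely typical? For real matrices nothing does, as $\mathrm{diag}[1,s,\dots,s]$ with tiny $s$ shows. A fixed-point matrix, however, is a multiple of an integer matrix, and a nonzero integer determinant is at least 1 in absolute value. Small singular values must then be paid for by large ones. Lück [L94] used this argument to bound the number of small eigenvalues of an integer matrix, and our upper bounds adapt it. Our main work is to show that it is the only obstruction, even when all entries are $0$ or $\pm1$.

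For the smallest singular value alone, this is the anti-Hadamard problem of Graham and Sloane [GS84]. Alon and Vũ [AV97], extending a construction of Håstad [H94], found matrices with entries $\pm1$ whose inverses have norm $n^{(1/2+o(1))n}$. A random known vector does not notice one small singular value, since the algorithm can ignore about $\varepsilon^2n$ of them. A direct sum of $\varepsilon^2n$ Alon–Vũ matrices does not help for fixed $\varepsilon$, because the summands have bounded order.

Other constructions address different regimes. Grabowski [G15] showed that Lück's bound is nearly sharp for a fixed group-ring operator as the spectral threshold tends to zero. Horn [H54] prescribed the singular values of a triangular matrix with unrestricted entries. Matrix polynomials with prescribed structure at infinity [DDV15] give integer examples of fixed order and growing entries. Here the order grows, and the entries need not.

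Informally, a row with entries bounded by $\gamma$ has length at most $\gamma\sqrt n$, so each dimension can contribute about that factor to the determinant. We show that these contributions can be offset by small singular values in any desired proportions. We first do so with a small matrix of real weights, and then replace the weights by runs of consecutive stages of the fast Walsh–Hadamard transform.

Formally, our results for nonsingular integer matrices with entries bounded by $\gamma$ are these:

(i) The least possible $k$th smallest singular value is $(\gamma\sqrt n)^{1-(1+o(1))n/k}$, uniformly in $k$ and $\gamma$. All limiting logarithmic profiles allowed by the determinant and the Frobenius norm occur (Lemma 1, Theorems 2 and 3).

(ii) If $\varepsilon$ is bounded away from 1 and $\varepsilon^2n\to\infty$, the attunement number of a random vector to the worst matrix is asymptotic to $\varepsilon^{-2}\log(n\gamma^2)+\log n$ (Theorem 4).

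(iii) For fixed $\gamma$ and the scaling factor of [HPT87], one integral inequality decides whether a monotone curve is a limiting convergence curve for random vectors (Theorem 5). This is in the spirit of the theorem of Greenbaum, Pták, and Strakoš for GMRES [GPS96].

All iteration counts refer to (1) in exact arithmetic, and logarithms are to base 2.

## 2. Our Construction

The input consists of integers $p\ge1$ and $g\ge0$, and real numbers $d_1,\dots,d_q$ such that
$$d_i\le1\ \text{ for all } i,\qquad d_1+\dots+d_q=0. \tag{2}$$
Put $m=2^p$ and $\rho=2^g\sqrt m$. The output is a $q\times q$ array of $m\times m$ blocks $A_{vu}$, intended to have $m$ singular values near $\rho^{d_i}$ for each $i$.

Let $H=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. For $1\le j\le p$, let $F_j$ be the Kronecker product of $p$ factors, of which the $j$th is $H$ and the others are $I_2$. Extend the sequence by $F_{j+p}=F_j$. The $F_j$ are symmetric and commute, and $F_j/\sqrt2$ is orthogonal.

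If every $d_i$ is zero, the output is the identity. Otherwise we proceed as follows.

> BUILD $(d_1,\dots,d_q;\,p,g)$
>
> **begin**
>
> $\ell:=$ the sum of the positive $d_i$;
>
> cut $[0,\ell]$ at *red* points into intervals whose lengths are the positive $d_i$;
>
> cut $[0,\ell]$ at *blue* points into intervals whose lengths are the remaining $|d_i|$;
>
> list the two endpoints and the $q-2$ cut points as $0=h_1\le\dots\le h_q=\ell$;
>
> $\pi(1):=1$; **for** $v>1$ **do** $\pi(v):=$ the largest red index less than $v$;
>
> **for** $\pi(v)\le u\le v$ **do** $\displaystyle A_{vu}:=2^{\lfloor gh_v\rfloor-\lfloor gh_u\rfloor}\prod_{\lfloor ph_u\rfloor<j\le\lfloor ph_v\rfloor}F_j$;
>
> set all other blocks to zero
>
> **end.**

Coincident points are listed separately, and ties among cut points are broken arbitrarily. An index has the color of its point. The endpoint indices 1 and $q$ count as both red and blue.

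**Example:** Take $d=(1,1,-\frac23,-\frac23,-\frac23)$, $g=0$, and $p$ divisible by 3. Then $h=(0,\frac23,1,\frac43,2)$, and the interior points are blue, red, and blue. Let $X$, $Y$, $Z$ be the products of the first, second, and last thirds of $F_1,\dots,F_p$. The output is
$$A=\begin{bmatrix}I&0&0&0&0\\XY&I&0&0&0\\XYZ&Z&I&0&0\\0&0&X&I&0\\0&0&XYZ&YZ&I\end{bmatrix},$$
of order $n=5m$ and with entries $0,\pm1$. By Theorem 1 below, two fifths of its singular values are $\Theta(n^{1/2})$ and three fifths are $\Theta(n^{-1/3})$.

## 3. Analysis of the Singular Values

For a positive integer $\gamma$, let $\mathcal M(n,\gamma)$ be the set of nonsingular $n\times n$ integer matrices with entries in $[-\gamma,\gamma]$. We number the singular values in increasing order, $\tau_1\le\dots\le\tau_n$, and write
$$\Lambda=\log(n\gamma^2),\qquad \Delta_k=\log\frac{n\gamma^2}{\tau_k^2},\qquad \eta=\frac{\log\log n}{\log n}.$$
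Thus $\Delta_k$ is nonincreasing in $k$. We begin with the constraints that the construction has to match.

**Lemma 1:** For $A\in\mathcal M(n,\gamma)$ and $1\le k\le n$,
$$\sum_{j=1}^n\Delta_j\le n\Lambda\qquad\text{and}\qquad \log\frac{n-k+1}{n}\le\Delta_k\le\frac nk\Lambda+2 .$$

*Proof:* The first inequality says that $|\det A|\ge1$. The second follows from $(n-k+1)\tau_k^2\le\sum_j\tau_j^2\le n^2\gamma^2$. For $k<n$, the inequality of arithmetic and geometric means gives
$$\prod_{j>k}\frac{\tau_j^2}{n\gamma^2}\le\left(\frac n{n-k}\right)^{n-k}\le4^k .$$
Hence $\sum_{j>k}\Delta_j\ge-2k$, which is also true for $k=n$. Therefore $k\Delta_k\le\sum_{j\le k}\Delta_j\le n\Lambda+2k$. □

To analyze BUILD, we first treat its scalar skeleton. Let $M$ be the $q\times q$ matrix with $M_{vu}=1$ for $\pi(v)\le u\le v$ and zeros elsewhere. Let $D=\mathrm{diag}[\rho^{h_1},\dots,\rho^{h_q}]$. The following proof exhibits a Bruhat decomposition of $M$ with small factors.

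**Lemma 2:** The singular values of $DMD^{-1}$, suitably ordered, are within a factor $q^2$ of $\rho^{d_1},\dots,\rho^{d_q}$.

*Proof:* Let $z=Mx$, so that $z_v=x_{\pi(v)}+\dots+x_v$. For $v<q$,
$$z_{v+1}=\begin{cases}x_v+x_{v+1},&\text{if $v$ is red,}\\ z_v+x_{v+1},&\text{if $v$ is blue.}\end{cases} \tag{3}$$
Both formulas hold for $v=1$. For $v<q$, let $r(v)$ and $s(v)$ be the next red index and the next blue index after $v$. Define unit upper triangular matrices $L$ and $R$ by
$$(Lz)_v=\begin{cases}z_v,&v>1\text{ red,}\\ \sum_{w=v}^{s(v)}(-1)^{w-v}z_w,&v<q\text{ blue,}\end{cases}\qquad (Rx)_u=\begin{cases}\sum_{w=u}^{r(u)}x_w,&u<q\text{ red,}\\ x_u,&u>1\text{ blue.}\end{cases}$$
In each definition, every index falls under exactly one case.

If $v>1$ is red, then $(LMx)_v=(Rx)_{\pi(v)}$. If $v<q$ is blue, all indices strictly between $v$ and $s(v)$ are red. The alternating sum then telescopes by (3), and
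$$(LMx)_v=\pm x_{s(v)}=\pm(Rx)_{s(v)} .$$
Thus $LM=PR$ for a signed permutation matrix $P$, and
$$DMD^{-1}=(DL^{-1}D^{-1})(DPD^{-1})(DRD^{-1}). \tag{4}$$

The nonzero entries of $DPD^{-1}$ have absolute values $\rho^{h_v-h_{\pi(v)}}$ for red $v>1$ and $\rho^{h_v-h_{s(v)}}$ for blue $v<q$. These exponents are the lengths of the red intervals and the negated lengths of the blue intervals. So the middle factor of (4) has singular values exactly $\rho^{d_i}$.

It remains to bound the outer factors. A 0/1 matrix whose ones are consecutive in every row is totally unimodular, i.e., all its minors are $0$ or $\pm1$ [Sc86, Section 19.3]. The matrix $R$ has this form, and so does $L$ after its odd rows and odd columns are negated. By Cramer's rule, the upper triangular matrices $L^{\pm1}$ and $R^{\pm1}$ have entries $0,\pm1$. Conjugation by $D$ multiplies entry $(v,w)$, $v\le w$, by $\rho^{h_v-h_w}\le1$. Hence both outer factors and their inverses have 2-norm at most $q$. Each therefore changes every singular value by a factor of at most $q$. □

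The block matrix inherits these singular values while keeping its entries small.

**Theorem 1:** If (2) holds, the output $A$ of BUILD has the following properties.

(a) It is a unit lower triangular integer matrix with entries in $[-2^g,2^g]$.

(b) $\|A^TA\|_\infty\le q^2\rho^2$.

(c) Its singular values form $q$ groups of size $m$, and those of the $i$th group are within a factor $3q^2$ of $\rho^{d_i}$.

*Proof:* The case $d=0$ is clear. Otherwise, if $\pi(v)\le u\le v$, then $h_u$ and $h_v$ lie in a common red interval, so $0\le h_v-h_u\le1$. The scalar in $A_{vu}$ is therefore an integer between 1 and $2^g$. The product in $A_{vu}$ involves at most $p$ consecutive $F_j$, so it is a Kronecker product of copies of $H$ and $I_2$. This proves (a).

Each $A_{vu}^TA_{vu'}$ is a scalar at most $4^g$ times a Kronecker product of $p$ matrices from $\{I_2,H,2I_2\}$. Its $\infty$-norm is at most $4^g2^p=\rho^2$. A block row of $A^TA$ involves at most $q^2$ such terms, which proves (b).

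For (c), put $G_v=2^{\lfloor gh_v\rfloor}F_1\cdots F_{\lfloor ph_v\rfloor}$, so that $A_{vu}=M_{vu}G_vG_u^{-1}$. We have $G_v=c_v\rho^{h_v}Q_v$, with $Q_v$ orthogonal and $2^{-3/2}<c_v\le1$. Thus $A$ is orthogonally similar to $(KDMD^{-1}K^{-1})\otimes I_m$, where $K=\mathrm{diag}[c_1,\dots,c_q]$ has condition number less than 3. Now apply Lemma 2. □

BUILD produces singular values in large groups. To obtain a few extremely small ones, we use a second construction with the same parameters.

**Lemma 3:** Let $q$ be even and $1\le k\le qm$. Some matrix in $\mathcal M(qm,2^g)$ has determinant 1 and $\tau_k\le\rho^{1-\lfloor qm/k\rfloor}$.

*Proof:* (see Appendix A)

Given $\gamma$ and a large $n$, we now fix the parameters. Let $g=\lfloor\log\gamma\rfloor$, let $m=2^p$ be the largest power of 2 not exceeding $n/\log^2n$, and let $q$ be the largest even integer with $qm\le n-n/\log n$. Then
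$$q=\Theta(\log^2n),\qquad \frac n{\log n}\le n-qm\le\frac{2n}{\log n},\qquad 0\le\Lambda-\log\rho^2=O(\log\log n). \tag{5}$$
For padding, let $B_w$ be the unit lower triangular matrix of order $w$ with every entry below the diagonal equal to $\gamma$. Testing on the all-ones vector gives the first of the inequalities
$$\gamma^2(w-1)^2/4\le\|B_w\|_2^2\le\|B_w^TB_w\|_\infty\le\gamma^2w^2. \tag{6}$$

The next theorem shows that the upper bound on $\Delta_k$ in Lemma 1 is asymptotically attained for every $k$.

**Theorem 2:** For all sufficiently large $n$, all $\gamma$, and all $1\le k\le n$, some $A\in\mathcal M(n,\gamma)$ has determinant 1 and
$$\Delta_k\ge(1-O(\eta))\,\frac nk\,\Lambda .$$
If $k\le n-2n/\log n$, we may also require $\tau_n=\Omega(\gamma n/\log n)$. The implied constants are absolute.

*Proof:* If $k>qm$, then $n/k=1+O(1/\log n)$ and the identity matrix will do. The second assertion does not concern this case. Otherwise we take $A=A'\oplus B_{n-qm}$, so that the second assertion follows from (5) and (6).

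If $k\le n/\log n$, let $A'$ be given by Lemma 3. Then $\Delta_k\ge\lfloor qm/k\rfloor\log\rho^2$, and $\lfloor qm/k\rfloor=(1-O(1/\log n))\,n/k$.

If $n/\log n<k\le qm$, let $j=\lceil k/m\rceil$. Obtain $A'$ from BUILD with $q-j$ exponents equal to 1 and $j$ exponents equal to $1-q/j$. These satisfy (2). By Theorem 1, at least $jm\ge k$ singular values are at most $3q^2\rho^{1-q/j}$. Hence
$$\Delta_k\ge\frac qj\log\rho^2-2\log(3q^2),\qquad\text{where}\quad\frac qj\ge\frac{qm}{k+m}=\left(1-O\!\left(\frac1{\log n}\right)\right)\frac nk .$$

In both cases the claim follows from (5) and $\Lambda\ge\log n$. □

We can also prescribe the whole profile. A sequence of nonincreasing functions on $(0,1)$ is said to *converge weakly* to a nonincreasing function if it converges at every point where that function is continuous.

**Theorem 3:** Let $\gamma=\gamma(n)$ be arbitrary, and let $\phi:(0,1)\to\mathbb R$ be nonincreasing. There exist $A_n\in\mathcal M(n,\gamma)$ for which $\phi_n(t)=\Delta_{\lceil tn\rceil}/\Lambda$ converges weakly to $\phi$ if and only if
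$$\phi\ge0\qquad\text{and}\qquad\int_0^1\phi(t)\,dt\le1 .$$

*Proof:* By Lemma 1, $\phi_n(t)\ge\log(1-t)/\Lambda$ and $\int_0^1\phi_n\le1$. Since $\Lambda\to\infty$, we get $\phi\ge0$. Since $\log(1-t)$ is integrable, Fatou's lemma gives $\int_0^1\phi\le1$. This argument also applies to convergence along a subsequence.

Conversely, put $d_i=1-\phi(i/q)$ for $1\le i<q$, and choose $d_q$ to make the sum zero. Because $\phi$ is nonincreasing and nonnegative,
$$d_q=\sum_{i<q}\phi(i/q)-(q-1)\le q\int_0^1\phi-(q-1)\le1 .$$
So (2) holds. Let $A_n=A'\oplus B$, where $A'$ is the output of BUILD and $B$ is *any* member of $\mathcal M(n-qm,\gamma)$.

By Theorem 1 and (5), the numbers $\Delta_k/\Lambda$ include, for each $i<q$, a group of $m$ numbers of the form $(1-O(\eta))\phi(i/q)\pm O(\eta)$. Only $n-(q-1)m=o(n)$ numbers lie outside these groups, and they shift ranks by $o(n)$. For fixed $t$, therefore,
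$$\phi(t+o(1))-o(1)\le\phi_n(t)\le\phi(t-o(1))+o(1).\quad\square$$

For $\gamma=1$, the matrices in Theorem 3 can even be taken to be unit triangular 0/1 matrices. Let $s=\lceil\sqrt{\log n}\,\rceil$ and $c=2^s-1$. In BUILD, replace $I_2$ by $I_c$, and $H$ by the table $C$ of inner products modulo 2 of the nonzero vectors in $\{0,1\}^s$. Choose $p$ with $c^{p+1}\le n<c^{p+2}$, and take $q=\lfloor n/c^p\rfloor$. The symmetric matrix $C$ preserves the space $W$ of vectors with zero sum, and $C^2=2^{s-2}I$ on $W$. The subspace $\mathbb R^q\otimes W^{\otimes p}$ is thus invariant under the output and its transpose, and it has dimension $n-o(n)$. On this subspace the proof of Theorem 1(c) applies, with $\rho^2=2^{(s-2)p}=n^{1-o(1)}$ and with $cq^2=n^{o(1)}$ in place of $3q^2$. Padding with the identity, we conclude as above.

## 4. Analysis of the Attunement of a Random Vector

We now return to iteration (1). The scaling factor may be any number, independent of $b$, satisfying
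$$\tau_n^2\le1/\alpha\le n^2\gamma^2. \tag{7}$$
This covers the choice $1/\alpha=\|A^TA\|_\infty$ of [HPT87], and the alternatives $\mathrm{tr}(A^TA)$ and $\|A\|_1\|A\|_\infty$ mentioned there.

Let $w_k$ be the fraction of $\|b\|_2^2$ that lies along the left singular vector belonging to $\tau_k$. Since $I-AY_l=(I-\alpha AA^T)^{2^l}$, the relative residual $e_l$ of $Y_lb$ satisfies
$$e_l^2=\sum_{k=1}^nw_k(1-\alpha\tau_k^2)^{2^{l+1}}, \tag{8}$$
as in [HPT87]. By definition, $a(A,b,\varepsilon)=\min\{l\ge0:e_l\le\varepsilon\}$. The $k$th term of (8) begins to decay at about iteration
$$\lambda_k=\log\frac1{\alpha\tau_k^2}=\Delta_k+\nu,\qquad\text{where}\quad\nu=\log\frac1{\alpha n\gamma^2}. \tag{9}$$
By (7), $\lambda_k\ge0$ and $\nu\le\log n$.

A *random* $b$ will mean one that is uniform on the unit sphere or uniform on $\{-1,1\}^n$; all statements hold for both. Its attunement number is governed by $\lambda_k$ for $k$ near $\varepsilon^2n$.

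**Lemma 4:** Let $0<\delta\le1/4$ and $0<(1+2\delta)\varepsilon^2\le1$, and put $k_\pm=\lceil(1\pm2\delta)\varepsilon^2n\rceil$. With probability at least $1-5/(\delta^2\varepsilon^2n)$, a random $b$ satisfies
$$\lambda_{k_+}-\log\frac4\delta\;\le\;a(A,b,\varepsilon)\;\le\;\lambda_{k_-}+\log\ln\frac1{\delta\varepsilon^2}.$$

*Proof:* Let $S_k=w_1+\dots+w_k=b^TQb/b^Tb$, where $Q$ is an orthogonal projection of rank $k$. Its mean is $k/n$. Its variance is $2k(n-k)/(n^2(n+2))$ on the sphere and $2n^{-2}\sum_{i\ne j}Q_{ij}^2$ for signs, and so is at most $2k/n^2$ in both cases. By Chebyshev's inequality, the events
$$S_{k_--1}\le(1-\delta)\varepsilon^2\qquad\text{and}\qquad S_{k_+}\ge(1+\delta)\varepsilon^2 \tag{10}$$
fail with probabilities at most $2/(\delta^2\varepsilon^2n)$ and $3/(\delta^2\varepsilon^2n)$, respectively. Assume that both hold.

From (8),
$$e_l^2\le(1-\delta)\varepsilon^2+\exp\left(-2^{\,l+1-\lambda_{k_-}}\right).$$
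This is at most $\varepsilon^2$ when $l$ is the integer part of the claimed upper bound.

On the other hand, (8) and Bernoulli's inequality give
$$e_l^2\ge(1+\delta)\varepsilon^2\left(1-2^{\,l+1-\lambda_{k_+}}\right).$$
So $e_l\le\varepsilon$ forces $2^{\,l+1-\lambda_{k_+}}\ge\delta/(1+\delta)\ge\delta/2$, which is the lower bound. □

Combining this with Section 3 yields our main result.

**Theorem 4:** Let $\gamma=\gamma(n)$ be arbitrary, and let $\varepsilon=\varepsilon(n)$ satisfy $\limsup\varepsilon<1$ and $\varepsilon^2n\to\infty$. Put
$$a^*=\varepsilon^{-2}\log(n\gamma^2)+\log n,\qquad\delta=\max\{(\varepsilon^2n)^{-1/4},\,1/\log n\}.$$
For large $n$ and any $\alpha$ satisfying (7), each of the following inequalities holds for a random $b$ with probability at least $1-5(\varepsilon^2n)^{-1/2}$.

(a) For every $A\in\mathcal M(n,\gamma)$, $\ a(A,b,\varepsilon)\le(1+O(\delta+\eta))\,a^*$.

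(b) For some $A\in\mathcal M(n,\gamma)$ of determinant 1, depending only on $n$, $\gamma$, and $\varepsilon$, $\ a(A,b,\varepsilon)\ge(1-O(\delta+\eta))\,a^*$.

*Proof:* Lemma 4 applies for large $n$, with the stated probability. Its two additive terms are $O(\log\log n)=O(\eta a^*)$, and $n/k_\pm=(1+O(\delta))\varepsilon^{-2}$.

For (a), Lemma 1 and (9) give $\lambda_{k_-}\le(n/k_-)\Lambda+2+\log n$.

For (b), note that $k_+\le n-2n/\log n$ for large $n$, and take the matrix of Theorem 2 for $k=k_+$. Since $1/\alpha\ge\tau_n^2$, we have $\nu\ge\log n-O(\log\log n)$. Therefore
$$\lambda_{k_+}\ge(1-O(\eta))\frac n{k_+}\Lambda+\log n-O(\log\log n).\quad\square$$

For fixed $\varepsilon$ and $\gamma$, the worst case is thus $(1+\varepsilon^{-2})\log n\pm O(\log\log n)$. At constant accuracy, the logarithmic iteration count of [HPT87] extends to every nonsingular bounded integer matrix and almost every known vector. The dependence on accuracy, however, changes from an additive $\log\log(1/\varepsilon)$ to a factor $\varepsilon^{-2}$, and this cannot be avoided.

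The matrices in (b) also constrain every other solver. Suppose that (10) holds and that $\|b-Ax\|_2\le\varepsilon\|b\|_2$. Projecting on the left singular vectors belonging to $\tau_1,\dots,\tau_{k_+}$ gives
$$\tau_{k_+}\|x\|_2\ge(\sqrt{1+\delta}-1)\,\varepsilon\|b\|_2\ge\delta\varepsilon\|b\|_2/3 .$$
Hence
$$\log\frac{\|x\|_2}{\|b\|_2}\ge\tfrac12\left[(1-o(1))\varepsilon^{-2}-1\right]\Lambda .$$
For $\varepsilon\le1/2$, any fixed-point algorithm therefore needs words of $\Omega(\varepsilon^{-2}\log(n\gamma^2))$ bits just to write down an answer.

## 5. Analysis of the Set of Convergence Curves

The extremal matrix of Theorem 4 depends on $\varepsilon$. We now ask how a single sequence of matrices can behave at all accuracies together. Call a nonincreasing function $\psi:(0,1)\to[0,\infty)$ a *limiting convergence curve* if there are $A_n\in\mathcal M(n,\gamma)$ such that, for random $b$,
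$$\frac{a(A_n,b,\sqrt t\,)}{\log n}\longrightarrow\psi(t)\quad\text{in probability} \tag{11}$$
at every point $t$ where $\psi$ is continuous.

**Theorem 5:** Let $\gamma$ be fixed, and let $1/\alpha=\|A^TA\|_\infty$. A nonincreasing function $\psi:(0,1)\to[0,\infty)$ is a limiting convergence curve if and only if
$$\int_0^1\psi(t)\,dt\le1+\min\{1,\inf\psi\}.$$

*Proof:* Put $\psi_n(t)=\lambda_{\lceil tn\rceil}/\log n$, and let $\hat a_n(t)$ be the left side of (11). Fix $0<t'<t''<1$. Lemma 4 with $\delta=1/\log n$ shows that, with probability tending to 1,
$$\hat a_n(t'')\le\psi_n(t')+o(1)\qquad\text{and}\qquad\psi_n(t'')\le\hat a_n(t')+o(1).$$
The continuity points of $\psi$ are dense, so (11) is equivalent to the weak convergence of $\psi_n$ to $\psi$. By (9),
$$\psi_n=\mu_n+(\Lambda/\log n)\,\phi_n,$$
where $\mu_n=\nu/\log n$ and $\Lambda/\log n\to1$.

Suppose that $\psi$ is a limiting convergence curve. Since $1\le1/\alpha\le n^2\gamma^2$, the $\mu_n$ are bounded, and a subsequence tends to some $\mu\le1$. Along it, $\phi_n$ converges weakly to $\psi-\mu$. The first part of the proof of Theorem 3 gives $\mu\le\inf\psi$ and $\int_0^1\psi\le1+\mu$, as required.

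Conversely, put $\mu=\min\{1,\inf\psi\}$. Then $\phi=\psi-\mu$ satisfies the conditions of Theorem 3. In the proof of that theorem, choose the free summand to be
$$B=B_w\oplus I,\qquad w=\lfloor n^{(1+\mu)/2}/\log n\rfloor,$$
which fits by (5). By (6), $\|B^TB\|_\infty=n^{1+\mu+o(1)}$. By Theorem 1(b), $\|A'^TA'\|_\infty\le n^{1+o(1)}$. Since $\mu\ge0$, it follows that $1/\alpha=n^{1+\mu+o(1)}$. Thus $\mu_n\to\mu$, and $\psi_n$ converges weakly to $\mu+\phi=\psi$. □

For example, one sequence of matrices with entries $0,\pm1$ needs $(1+1/(2\varepsilon)+o(1))\log n$ iterations at every fixed accuracy $\varepsilon\in(0,1)$. No sequence attains the bound of Theorem 4 at every fixed accuracy, because $1+1/t$ is not integrable.

## Appendix A

*Proof of Lemma 3:* Let $c_1,\dots,c_m$ be the columns of the Hadamard matrix $F_1\cdots F_p$, and let $\mathbf e_j$ denote a standard unit vector. For $1\le j\le m$ and $1\le t\le q$, define
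$$z_{(j-1)q+t}=\begin{cases}\mathbf e_t\otimes\mathbf e_j,&t\text{ odd,}\\ m^{-1/2}\,\mathbf e_t\otimes c_j,&t\text{ even.}\end{cases}$$
These vectors form an orthonormal basis of $\mathbb R^q\otimes\mathbb R^m$. Since $q$ is even, consecutive vectors are of different kinds. So for $1\le i<qm$, the matrix $E_i=\rho\,z_{i+1}z_i^T$ has entries $0,\pm2^g$. For $i=(j-1)q+t$, its support is

- column $j$ of block $(t+1,t)$, if $t$ is odd;
- row $j$ of block $(t+1,t)$, if $t$ is even and $t<q$;
- row $j+1$ of block $(1,q)$, if $t=q$.

These supports are pairwise disjoint and miss the diagonal.

Let $s=\lfloor qm/k\rfloor$, and let $A=I+\sum E_i$, the sum being over those $i<ks$ that are not divisible by $s$. Then $A$ is an integer matrix with entries in $[-2^g,2^g]$. In the basis $(z_i)$, it is the direct sum of an identity matrix and $k$ copies of $I_s+\rho N$, where $N$ is the nilpotent shift of order $s$. Hence $\det A=1$. The inverse of $I_s+\rho N$ has the entry $(-\rho)^{s-1}$, so each of the $k$ copies has a singular value at most $\rho^{1-s}$. □
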